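# Distrust Meets Hierarchy: The Dimension Cost of Private Trilevel and Multilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In private distributed trilevel learning, each worker protects its own messages, so the master need not be trusted. We determine what this costs. Consider $k$ levels with $d$ variables each, losses with Lipschitz gradients, and a well-conditioned strongly convex problem at every level. With a trusted master, $\tilde O(d)$ records suffice at any fixed depth and accuracy. With an untrusted master and polylogarithmically many records per worker, trilevel learning needs $\tilde\Omega(d^4)$ records. Four levels need $\tilde\Omega(d^{12})$, and five need $\tilde\Omega(d^{140})$. In general the exponent is $1+\sum_{i=2}^k2^{2^{i-2}-1}$. The lower bound covers fully interactive, approximately private protocols with unlimited computation. A first-order protocol matches it up to logarithms at high accuracy, and up to a further factor $d$ at every accuracy.

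## 1 Introduction

In a $k$-level learning problem, level $j$ chooses $x_j\in\mathbb R^d$ after seeing $x_{<j}=(x_1,\dots,x_{j-1})$, and it anticipates the levels below. Its objective is $f_j(x)=\mathbb E_{\xi\sim P}\,\ell_j(x;\xi)$. Going upward from $j=k$, define

$$
\begin{aligned}
F_j(x_{\le j})&=f_j(x_1,\dots,x_k)\quad\text{where } x_i=r_i(x_{<i})\text{ for all } i>j,\\
r_j(x_{<j})&=\arg\min_{x_j}F_j(x_{<j},x_j).
\end{aligned}\tag{1}
$$

The goal is to minimize $F_1$. Trilevel learning is the case $k=3$.

Jiao and Yang [12] introduced a differentially private method for distributed trilevel learning with a curious master. They argue that hierarchy aggravates privacy leakage, because nested solvers make more queries. They expect the effect to worsen beyond three levels and leave that case open. Counting the queries of one algorithm does not show that the effect is unavoidable. **Does hierarchy make privacy costlier for every distributed protocol?**

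Their convergence guarantee concerns the Lagrangian of a relaxation and contains a clipping term that does not vanish with time. **How much data does it take to solve (1) itself?**

Both answers are governed by two sequences:

$$
p_k=2^{2^{k-2}-1},\qquad E_k=1+p_2+\dots+p_k\qquad(k\ge2).
$$

The table shows the resulting dimension factors, up to logarithms. The column $k=1$ is known [5, 17].

| Levels $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Sufficient with a trusted master | $d$ | $d$ | $d$ | $d$ | $d$ |
| Necessary with an untrusted master | $d$ | $d^2$ | $d^4$ | $d^{12}$ | $d^{140}$ |

Our contributions are stated here for one record per worker, privacy budget $\epsilon$ and excess risk $\alpha$.

1. We prove that $\tilde\Omega(d^{E_k}\epsilon^{-2}\alpha^{-2p_k})$ workers are necessary. This holds even when all losses above the bottom level are public quadratics.
2. We give a protocol that attains this bound up to logarithms for $\alpha\le d^{-p_k}$, so the exponent $E_k$ is exact. For larger $\alpha$ it loses at most a further factor $d$.
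3. We show that a trusted master needs only linear dependence on $d$ at every depth. The blow-up in dimension therefore arises only when hierarchy and distrust are combined.

## 2 Related Work

### 2.1 Differential Privacy

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private [7] if

$$
\Pr[\mathcal M(S)\in A]\le e^\epsilon\Pr[\mathcal M(S')\in A]+\delta\tag{2}
$$

for all events $A$ and all datasets $S,S'$ that differ in one record.

For single-level Euclidean convex learning with an untrusted server, the sample complexity is at most linear in $d$, up to logarithms [5, 17, 20]. Large gaps between local and central privacy are known for problems such as parity learning [14].

Private bilevel optimization was studied by Chen and Wang [4] in a decentralized model, and by Kornowski [15] and Lowy and Liu [16] in the central model. The closest lower bounds we know are those of [16], where the optimal convex bilevel empirical risk has the same dimension dependence as for a single level. We know of no earlier privacy lower bound whose dimension exponent grows with depth.

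### 2.2 Trilevel Optimization

Gradient methods for multilevel problems appear in [21, 9]. We take from Giovannelli, Kent and Vicente [9] the assumption that the reduced objectives $F_j$ are strongly convex. Recent bilevel lower bounds such as [18] count calls to a stochastic oracle. Ours allow each worker to inspect its records in full.

Several of our tools have earlier sources:

- Hiding a direction in a spherical cap is standard for inexact oracles [19].
- We use the dimension-free extension theorem of Wells [22, 2].
- We use Jayram's Hellinger inequality [11, 3]. Duchi and Rogers [6] brought this line of argument to local privacy.
- Lemma A.4 is a uniform version of soft covering [10], and Lemma A.6 is a variant of an argument of Karwa and Vadhan [13].
- Our cache combines chaining with the difference estimators of [8].
- Our trusted-master algorithm follows the inverse sensitivity idea [1].

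## 3 Method

There are $N$ workers, each holding $M$ independent records from $P$. The losses are public and $P$ is unknown. A *protocol* runs for finitely many rounds. Each message may depend on its sender's records, private coins and all earlier messages. The protocol is *private* if its whole transcript, including the output $\hat x$, satisfies (2). For $M=1$ this is fully interactive local privacy. The *excess risk* is $\mathbb EF_1(\hat x)-\min F_1$.

Let $B$ be the unit ball of $\mathbb R^d$. All variables range over $2B$, and $L\ge2$ is the regularity constant of Section 4. Throughout, $k\ge2$ and $0<\epsilon\le1$. Constants $C$ depend only on $k$ and $L$. Put

$$
p=p_k,\qquad q_j=p_{k+1-j}\ \ (1\le j<k),\qquad q_k=\tfrac12 .
$$

Then $q_1=p$, $q_{k-1}=1$, $q_{j-1}=2q_j^2$ for $1<j<k$, and $\sum_{j<k}q_j=E_k-1$.

### 3.1 Nested Descent

The protocol accesses the data through the bounded Lipschitz map

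$$
\Psi(x;\xi)=(\ell_1,\dots,\ell_{k-1},\nabla_{x_k}\ell_k)(x;\xi),\qquad \Psi_P(x)=\mathbb E_P\Psi(x;\xi).
$$

For an accuracy parameter $\bar\alpha\in(0,1)$, set

$$
\Delta_0=\bar\alpha^{1/(2p)},\qquad \eta_j=\Delta_{j-1}^{q_j},\quad \Delta_j=\eta_j^2/\sqrt d\quad(1\le j<k),\qquad \eta_k=\Delta_{k-1}.
$$

We have $\Delta_1^{q_1}=\bar\alpha^pd^{-q_1/2}$, and $\Delta_j^{q_j}=\Delta_{j-1}^{q_{j-1}}d^{-q_j/2}$ for $1<j<k$. Hence

$$
\eta_k^2=\bar\alpha^{2p}d^{-(E_k-1)},\qquad \Delta_j\le\Delta_{j-1}/\sqrt d.\tag{3}
$$

**Algorithm 1.** Output $\hat x=\mathrm{Descend}(1,\varnothing)$.

$\mathrm{Descend}(j,u)$: start at $y=0$, repeat the following $T=\lceil C\log(2/\eta_k)\rceil$ times, and return $y$.

1. If $j=k$, let $G$ be the gradient part of $\mathrm{Query}(u,y)$.
2. If $j<k$, draw a uniformly random orthonormal basis $\theta_1,\dots,\theta_d$ and let
$$G=\sum_{i=1}^d\frac{\mathrm{Value}_j(u,y+\eta_j\theta_i)-\mathrm{Value}_j(u,y-\eta_j\theta_i)}{2\eta_j}\,\theta_i .$$
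3. Replace $y$ by the projection of $y-L^{-3}G$ onto $B$.

$\mathrm{Value}_j(x_{\le j})$: for $i=j+1,\dots,k$ set $x_i=\mathrm{Descend}(i,x_{<i})$. Return entry $j$ of $\mathrm{Query}(x)$.

### 3.2 Private Multiscale Cache

Algorithm 1 makes about $d^{k-1}$ queries, but they cluster. The master exploits this by keeping *anchors*, with stored estimates of $\Psi_P$, at the scales $\rho=4\sqrt k,\,2\sqrt k,\,\sqrt k,\dots$, ending at the first scale below $\eta_k$.

$\mathrm{Query}(x)$ visits the scales from coarse to fine. If no anchor of scale $\rho$ lies within distance $\rho$ of $x$, then $x$ becomes one, as follows.

1. Choose an anchor $x'$ of scale $2\rho$ within distance $2\rho$ of $x$.
2. Take $n_\rho=\lceil d\rho^2/(M\epsilon\eta_k)^2\rceil$ unused workers. Each averages $\Psi(x;\xi)-\Psi(x';\xi)$ over its records. It adds Gaussian noise of standard deviation $C\rho\sqrt{\log(2/\delta)}/(M\epsilon)$ to every coordinate and sends the result.
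3. Store at $x$ the mean of these messages plus the estimate stored at $x'$.

At the coarsest scale, omit the terms involving $x'$. The answer to the query is the estimate at a finest-scale anchor within distance $\eta_k$ of $x$. If the workers run out, the protocol outputs $0$.

## 4 Theoretical Analysis

**Assumption 4.1 (Smoothness).** *For every $j$ and $\xi$, the function $\ell_j(\cdot;\xi)$ and its gradient are bounded by $L$ on $(2B)^k$, and the gradient is $L$-Lipschitz.*

**Assumption 4.2 (Conditioning).** *For every $j$ and $x_{<j}$, the function $F_j(x_{<j},\cdot)$ is $1/L$-strongly convex on $2B$, has an $L$-Lipschitz gradient, and has its minimizer in $B$.*

We call $P$ *admissible* if Assumption 4.2 holds for it. The notations $\tilde O$ and $\tilde\Omega$ hide constants and powers of $\log(2d/(\alpha\epsilon\delta))$.

**Theorem 4.3 (Lower Bound with an Untrusted Master).** *For every $k\ge2$ there are $L_0,c>0$ with the following property. Let $L\ge L_0$, $\alpha\le c$, $\delta\le c/(NM)$ and $\Lambda:=M\log(8NMd)\le c\sqrt d$. Suppose that*

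$$
NM^2\epsilon^2\le c\,(d/\Lambda)^{E_k}\,\alpha^{-2p}.\tag{4}
$$

*Then there are losses satisfying Assumption 4.1 such that every private protocol has excess risk greater than $\alpha$ for some admissible $P$. The losses $\ell_1,\dots,\ell_{k-1}$ are quadratics that do not depend on the data.*

*Proof:* See Appendix A.

**Theorem 4.4 (Privacy and Utility of Algorithm 1).** *Under Assumption 4.1, Algorithm 1 is $(\epsilon,\delta)$-private. If $M\le\sqrt d$, a suitable $\bar\alpha$ gives excess risk at most $\alpha\in(0,1)$ for every admissible $P$, using*

$$
N=\tilde O\!\left(\frac{d^{E_k}\,(1+d\alpha^{1/p})}{M^2\epsilon^2\alpha^{2p}}\right)
$$

*workers. Each worker sends at most one message, of $d+k-1$ numbers.*

*Proof:* See Appendix B.

**Theorem 4.5 (Upper Bound with a Trusted Master).** *Under Assumption 4.1, there is an $(\epsilon,0)$-private central algorithm with excess risk at most $\alpha$ for every admissible $P$. It uses $O\big((d\alpha^{-2p}+d\epsilon^{-1}\alpha^{-p})\log(2d/\alpha)\big)$ records.*

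*Proof:* See Appendix C.

**Corollary 4.6 (Optimal Number of Workers).** *Fix $L\ge L_0$ and $b\ge1$. Let $M\le\log^bd$, $d^{-b}\le\epsilon\le1$, $d^{-b}\le\alpha\le c$, and $\delta=d^{-b'}$ for a large enough constant $b'$. For large $d$, the minimax number of workers satisfies*

$$
\tilde\Omega\!\left(\frac{d^{E_k}}{\epsilon^2\alpha^{2p}}\right)\le N^*\le\tilde O\!\left(\frac{d^{E_k}(1+d\alpha^{1/p})}{\epsilon^2\alpha^{2p}}\right).
$$

*The two sides agree up to logarithms when $\alpha\le d^{-p}$.*

*Proof:* Only values of $N$ polynomial in $d$ are in question. For these, $\Lambda$ is polylogarithmic and $\delta\le c/(NM)$. Apply Theorems 4.3 and 4.4. $\square$

For trilevel learning the optimal number is thus $\tilde\Theta(d^4/(\epsilon^2\alpha^4))$ when $\alpha\le d^{-2}$. In the hard instances $\|\nabla F_1\|^2\ge F_1-\min F_1$, so the lower bound also applies to finding stationary points.

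**Idea of the lower bound.** We build a hierarchy whose solution depends on a secret through one function $\psi$. Away from a few spherical caps, $|\psi|$ is at most $\tau\approx\alpha^pd^{-(E_k-1)/2}$. This alone would defeat an inexact oracle, but a worker sees its entire loss function. We therefore split $\psi$ in two.

- The large part is concealed among decoys in each record.
- The small part is encoded by a key of nearly $d$ bits, whose signal has size $\tau$. Partial knowledge of the key reveals almost nothing.

Learning enough of the key takes about $d/(\epsilon\tau)^2$ workers.

## 5 Conclusion

Hierarchy does make distributed privacy costlier, and the dimension exponent grows doubly exponentially with depth. The number of nested queries is not the cause: at high accuracy, Algorithm 1 pays only as much as polylogarithmically many of its queries would cost separately. The cost comes from the precision with which an untrusted master must learn the bottom level.

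## A Proof of Theorem 4.3

In this appendix constants depend only on $k$, and $c$ is chosen last. Since $2\le\Lambda\le c\sqrt d$, we may assume that $d$ is large. Write $[g]$ for the Lipschitz constant of $\nabla g$. Let $\mathrm{clip}_\tau$ be the projection onto $[-\tau,\tau]$, and let $t^{\langle a\rangle}=\operatorname{sign}(t)|t|^a$.

### A.1 Lipschitz Functions as Responses

**Fact A.1** ([22]; see [2, Section 1 and Theorem 3.4]). *Suppose that values $g(a)$ and vectors $G(a)$, given on a subset of a Euclidean space, satisfy*

$$
|g(a)-g(b)-\langle G(b),a-b\rangle|\le s\|a-b\|^2,\qquad\|G(a)-G(b)\|\le s\|a-b\|
$$

*for all $a,b$ in the subset. Then $g$ extends to the whole space, with $\nabla g=G$ on the subset and $[g]\le C_0s$. The constant $C_0$ is absolute.*

**Lemma A.2.** *Let $\lambda$ be $\gamma$-Lipschitz on a Euclidean space, with $\gamma\le1$. There is a function $H_\lambda(u,z)$, $z\in\mathbb R$, with $[H_\lambda]\le2C_0\gamma$ such that:*

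1. *$z^2/2+H_\lambda(u,z)$ and its full gradient vanish when $z=\lambda(u)$;*
2. *$H_\lambda$ and its gradient vanish when $\lambda(u)=0$.*

*Proof.* On the graph of $\lambda$, prescribe the value $-z^2/2$ and the gradient $(0,-z)$. On $\{\lambda=0\}\times\mathbb R$, prescribe zeros. The prescriptions agree on the overlap.

For two graph points, the Taylor remainder is $-(z-z')^2/2$, and the gradients differ by $|z-z'|\le\gamma\|u-u'\|$. Now take a graph point $(u,z)$ and a point $(u',z')$ with $\lambda(u')=0$. The gradients differ by $|z|\le\gamma\|u-u'\|$, and the two remainders are $-z^2/2$ and $z^2/2+z(z'-z)$. So Fact A.1 applies with $s=2\gamma$. $\square$

### A.2 A Hierarchy That Hides a Direction

A *secret* is a sign $b$ together with a unit vector $v\in\mathbb R^m$, where $m=\lfloor d/4\rfloor$. Let $\mu>0$ be a small constant, and put $\varrho^2=20\alpha/\mu^2\le1$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For a unit vector $e$, let $\varphi_e(y)=\langle e,y\rangle\chi(\|y\|^2)$. Then $|\varphi_e|\le1$, and the first two derivatives of $\varphi_e$ are bounded by an absolute constant.

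We build a binary tree of depth $k-1$. A node $\nu$ of depth $j$ carries a function $\lambda_\nu(x_{\le j})\in[-1,1]$. The root carries the constant $b\varrho^{2p}$.

For $1\le j<k$, each node $\nu$ of depth $j-1$ owns a separate block $(y^+,y^-)$ of coordinates of $x_j$, and a unit vector $e$. Write $s=\operatorname{sign}\lambda_\nu$ and $a=|\lambda_\nu|^{1/(2q_j)}$. The node has a *drive* child $\nu'$ and a *readout* child $\nu''$, with

$$
\lambda_{\nu'}=|\lambda_\nu|\,\varphi_e(y^s/a)^{\langle q_j\rangle},\qquad
\lambda_{\nu''}=\mathrm{clip}_1\frac{\|y^+\|-\|y^-\|}{\mu}.
$$

Terms with $a=0$ are read as zero.

The *spine* is the path from the root that always takes the drive child. On the spine, $y^\pm\in\mathbb R^m$ and $e=v$. Elsewhere, $y^\pm\in\mathbb R$ and $e=1$. The blocks fit into $d$ coordinates. Readout functions do not involve the secret, so the only leaf function that does is the one on the spine. Call it $\psi$.

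All these functions are $C$-Lipschitz on the whole space. To see this, put $w=\varphi_e^{\langle q_j\rangle}$. It is supported in the unit ball and has bounded gradient. So $(t,y)\mapsto t\,w(y/t^{1/(2q_j)})$ has bounded derivatives for $0<t\le1$, and it tends to zero as $t\to0$. A drive function is a sum of two such terms, with $t$ equal to the positive and negative parts of $\lambda_\nu$.

Along the spine we have $\psi(0)=0$ and

$$
|\psi(x_{<k})|\le\varrho^{2p}\prod_{j<k}\left(\max_\pm\frac{|\langle v,y_j^\pm\rangle|}{\|y_j^\pm\|}\right)^{q_j},\tag{5}
$$

where $y_j^\pm$ is the spine block of $x_j$, and $0/0=0$.

Suppose for now that each leaf $\nu$ has a *report*: a fixed linear function of $x_k$ that equals $\lambda_\nu(x_{<k})$ when level $k$ responds. Section A.4 arranges this. For any node $\nu$, let $o_\nu$ be the report of the leaf reached from $\nu$ through readout children. Define

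$$
\ell_j(x)=\tfrac12\|x_j\|^2-\mu\sum_{\nu\text{ of depth }j-1}o_{\nu'}(x_k)\qquad(j<k).
$$

**Lemma A.3.** *For $j<k$, the Hessian of $F_j(x_{<j},\cdot)$ lies between $\frac12I$ and $\frac32I$, and the minimizer lies in $B$. The minimizer of $F_1$ has $y^b=\mu\varrho v$ and $y^{-b}=0$.*

*Proof.* We show by downward induction that, for a node of depth $j\ge1$, we have $o_\nu=\lambda_\nu^{\langle1/q_j\rangle}$ once levels $j+1,\dots,k$ have responded. This holds at the leaves, since $q_{k-1}=1$.

If it holds at depth $j$, then

$$
F_j=\tfrac12\|x_j\|^2-\mu\sum_{\nu\text{ of depth }j-1}a^2\varphi_e(y^s/a).
$$

Here $a$ and $s$ depend only on $x_{<j}$. The Hessian bound follows for small $\mu$. The gradient vanishes when $y^s=\mu ae$ in each block and all other coordinates are zero. This point lies in $B$ for small $\mu$.

At this point $\lambda_{\nu''}=sa=\lambda_\nu^{\langle1/(2q_j)\rangle}$. For $j\ge2$ we get $o_\nu=o_{\nu''}=\lambda_\nu^{\langle1/(2q_j^2)\rangle}$, which completes the induction. At the root, $s=b$ and $a=\varrho$. $\square$

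### A.3 Concealing the Large Part Among Decoys

With $C_1$ a large absolute constant, set

$$
\beta=\frac1{100NM},\qquad\sigma=\frac\beta{kd},\qquad K=2\lceil C_1(NM)^2\sigma^{-M}\rceil,\qquad A^2=9\log(200K).
$$

Then $\log K\le C\Lambda$ and $A^2\le C\Lambda$.

Choose $K$ secrets $(b_J,v_J)$, half of each sign, such that any $m$ of the vectors $v_J$ form a matrix $V$ with $\|V\|<A$. Independent uniform vectors in $\{\pm m^{-1/2}\}^m$ achieve this with positive probability. Indeed, for unit $y,y'$, Hoeffding's inequality gives $\Pr[|y^\top Vy'|>t]\le2e^{-mt^2/2}$. Also $\|V\|$ is at most twice the maximum over two $1/4$-nets of size $9^m$. Take $t^2=2\log(200K)$ and use a union bound over the nets and the at most $K^m$ matrices.

Consequently, for each unit $y$, fewer than $m$ indices $J$ satisfy $|\langle v_J,y\rangle|\ge A/\sqrt m$. Let $\psi_J$ be the spine function of secret $J$, and put

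$$
\tau=\varrho^{2p}(A^2/m)^{(E_k-1)/2},\qquad Z_J=\{u:|\psi_J(u)|\ge\tau\}.
$$

By (5), **every point $u$ lies in at most $kd$ of the closed sets $Z_J$.** The origin lies in none.

For a small constant $\gamma$, let $H_J$ be the function that Lemma A.2 assigns to $\gamma(\psi_J-\mathrm{clip}_\tau\psi_J)$. It satisfies $[H_J]\le C\gamma$, and it vanishes with its gradient when $u\notin Z_J$.

For a *list* $S\subseteq\{1,\dots,K\}$, consider the points $(u,z)$ for which $u$ lies in at most one $Z_J$ with $J\in S$. At any two such points, $\sum_{J\in S}H_J$ has the same values and gradients as a sum of at most two of its terms. By Fact A.1 there is a function $g_S$ with $[g_S]\le C\gamma$ that has these values and gradients at all such points. In particular, $g_S$ and its gradient vanish at the origin.

Let $S_0$ contain each index independently with probability $\sigma$. Put $S_J=S_0\cup\{J\}$ and $\bar g_J=\mathbb E\,g_{S_J}$.

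Fix $(u,z)$. With probability at least $1-kd\sigma=1-\beta$, no $I\in S_J\setminus\{J\}$ has $u\in Z_I$. In that case $g_{S_J}=H_J$ on a neighborhood of $(u,z)$. The finitely many functions involved have Lipschitz gradients, so they are all twice differentiable almost everywhere. Averaging their Hessians gives $[H_J-\bar g_J]\le C\gamma\beta$. Hence the function $g_J^*=\bar g_J+(H_J-\bar g_J)/\beta$ satisfies $[g_J^*]\le C\gamma$.

A *label* for secret $J$ is drawn as follows:

- With probability $1-\beta$ it is a list $S_J$, standing for the function $g=g_{S_J}$.
- With probability $\beta$ it is a special symbol, standing for $g=g_J^*$.

By construction $[g]\le C\gamma$ always, and $\mathbb E\,g=H_J$ exactly.

### A.4 Encoding the Small Part by a Key

Put $D=\lfloor d/\Lambda\rfloor$. We have $\tau^2\le C\alpha^{2p}(\Lambda/d)^{E_k-1}$. For small $c$, the hypotheses of the theorem give

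$$
\tau\sqrt D\le\tfrac14,\qquad NM^2\epsilon^2\tau^2\le CcD,\qquad D\ge\Lambda/(2c^2).\tag{6}
$$

For a *key* $\kappa\in\{\pm1\}^D$, let $Q_\kappa$ be the law on signed basis vectors given by

$$
Q_\kappa(\pm e_i)=\frac{1\pm2\tau\sqrt D\,\kappa_i}{2D}.
$$

Its mean is $w_\kappa=2\tau\kappa/\sqrt D$. A *profile* is a function of the form

$$
W(\kappa)\propto\prod_{i=1}^N\sum_\zeta\omega_i(\zeta)\,Q_\kappa^{\otimes M}(\zeta),
$$

normalized to have average $1$ on the cube $\{\pm1\}^D$. Here each $\omega_i$ is a probability vector on $M$-tuples of signed basis vectors. Put $\Gamma=e^{D/100}$.

**Lemma A.4.** *There are disjoint nonempty sets of keys $\mathcal C_1,\dots,\mathcal C_K$ with two properties. Any two keys in their union differ in at least $D/4$ places. For every $J$ and every profile $W$,*

$$
\operatorname*{avg}_{\mathcal C_J}W\ge\operatorname*{avg}_{\rm cube}\min(W,\Gamma)-0.01 .
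$$

*Proof.* Let each set consist of $\lceil e^{3D/100}\rceil$ independent uniform keys. By (6), $K\le e^{D/100}$. A given pair of keys is too close with probability at most $e^{-D/8}$, and there are at most $4e^{8D/100}$ pairs. So the first property holds with probability above $1/2$.

The numbers $(2D)^MQ_\kappa^{\otimes M}(\zeta)$ lie in $[2^{-M},2^M]$. Moving each $\omega_i$ by a small constant times $4^{-M}/N$ in $\ell_1$ therefore changes a profile pointwise by a ratio in $[0.999,\,1/0.999]$. So the profiles have a multiplicative net of size at most

$$
(CN4^M)^{N(2D)^M}\le\exp(e^{C\Lambda}).
$$

Fix $W'$ in the net and an index $J$. By Hoeffding's inequality, the averages of $\min(W',\Gamma)$ over $\mathcal C_J$ and over the cube differ by more than $0.005$ with probability at most $2\exp(-e^{D/100}/20000)$. By (6), the union of these events has probability below $1/2$. Passing from $W'$ to $W$ costs at most a further $0.002$. $\square$

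The means $w_\kappa$ of the chosen keys are at least $2\tau$ apart. Define the public function

$$
\Phi(u,w)=\sum_J\sum_{\kappa\in\mathcal C_J}\mathrm{clip}_{(\tau-\|w-w_\kappa\|)_+}\psi_J(u).
$$

At most one term is nonzero at each point, so $\Phi$ is $C$-Lipschitz and $|\Phi|\le1$. For $\kappa\in\mathcal C_J$ we have $\Phi(u,w_\kappa)=\mathrm{clip}_\tau\psi_J(u)$.

A record consists of a signed basis vector $\zeta$ and a label. Under $P_{J,\kappa}$ these are independent, with $\zeta\sim Q_\kappa$ and the label drawn for secret $J$.

Write $u=x_{<k}$. In $x_k$, reserve coordinates for $w\in\mathbb R^D$, for two scalars $z',z''$, and for one scalar $z_\nu$ per leaf off the spine. Define

$$
\ell_k=\tfrac12\|x_k\|^2-\langle\zeta,w\rangle+\sum_\nu H_{\gamma\lambda_\nu}(u,z_\nu)+H_{\gamma\Phi}(u,w,z')+g(u,z'').
$$

For small $\gamma$, the last three terms together satisfy $[\,\cdot\,]\le1/2$. So $\ell_k$ is $\frac12$-strongly convex in $x_k$.

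Let $\kappa\in\mathcal C_J$. By Lemma A.2 and the identity $\mathbb Eg=H_J$, the gradient of $f_k$ in $x_k$ vanishes at

$$
w=w_\kappa,\qquad z_\nu=\gamma\lambda_\nu,\qquad z'=\gamma\,\mathrm{clip}_\tau\psi_J,\qquad z''=\gamma(\psi_J-\mathrm{clip}_\tau\psi_J),
$$

with all unused coordinates zero. This point lies in $B$. Thus $z_\nu/\gamma$ and $(z'+z'')/\gamma$ are the reports required in Section A.2.

By Lemma A.3, $P_{J,\kappa}$ is admissible for $\kappa\in\mathcal C_J$. Each $H$ and each $g$ has bounded value and gradient at a point of the domain, which has diameter $4\sqrt k$. So Assumption 4.1 holds for some $L_0$ depending only on $k$.

### A.5 No Private Protocol Learns the Secret

Let $h^2$ denote squared Hellinger distance, so that $h^2\le\mathrm{TV}\le\sqrt2\,h$. Given the data, the density of the transcript is a product of $N$ factors, and the $i$th factor depends on the data only through worker $i$'s records. This has the following consequence.

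**Fact A.5** ([11]; [3, Lemma 2]). *Let the workers' datasets be independent, each with one of two given laws. Let $\Pi_{\mathbf 0}$ be the transcript law when all workers use the first law, and $\Pi_{\mathbf 1}$ the law when all use the second. Let $\Pi_{(i)}$ be the law when only worker $i$ uses the second. Then $h^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})\le C\sum_ih^2(\Pi_{\mathbf 0},\Pi_{(i)})$, with $C$ absolute.*

**Lemma A.6.** *In a private protocol, change the law of one worker's records by at most $t$ in total variation. Then the two transcript laws satisfy $h^2\le C(Mt\epsilon)^2+CMt\delta$.*

*Proof.* We may assume $Mt\epsilon\le1$. Let $a(\xi)$ be the probability of an event, conditioned on one record being $\xi$. Privacy gives $\sup a-\inf a\le2\epsilon\inf a+\delta$. So changing the law of that record takes the event's probability from $a_0$ to at most $(1+2t\epsilon)a_0+t\delta$.

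After $M$ changes, the two densities satisfy $\int(\pi'-e^{2Mt\epsilon}\pi)_+\le8Mt\delta$. Where $\pi'\ge\pi$, we have

$$
(\sqrt{\pi'}-\sqrt\pi)^2\le2(e^{Mt\epsilon}-1)^2\pi+2(\pi'-e^{2Mt\epsilon}\pi)_+ .
$$

Integrate, and treat the region $\pi'<\pi$ symmetrically. $\square$

Fix a private protocol. Draw $J$ uniformly, draw $\kappa$ uniformly from $\mathcal C_J$, and give the workers records from $P_{J,\kappa}$. We modify this experiment in three steps.

**Step 1: remove the special symbols.** Make every label a list $S_J$. This changes the transcript law by at most $NM\beta=0.01$ in total variation.

**Step 2: draw $\kappa$ from the whole cube.** Fix $J$. Let $\kappa$ be uniform on the cube, and let $\Pi$ be the transcript. By the product form of the density, the likelihood ratio $W(\kappa)$ of each transcript is a profile.

Flipping one bit of $\kappa$ changes $Q_\kappa$ by $t=2\tau/\sqrt D$ in total variation. The mutual information between a uniform bit and an observation is at most $2h^2$ of the two conditional laws. The bits of $\kappa$ are independent, so Fact A.5, Lemma A.6 and (6) give

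$$
\mathbb E\log W=I(\kappa;\Pi)\le\sum_{i=1}^DI(\kappa_i;\Pi\mid\kappa_{-i})\le CN\big(M^2\epsilon^2\tau^2+M\delta\tau\sqrt D\big)\le CcD .
$$

Since $W\log(1/W)\le1$, we have $\mathbb E(\log W)_+\le CcD+1$. Markov's inequality gives $\Pr[W>\Gamma]\le0.01$ for small $c$, under the joint law of $(\kappa,\Pi)$.

When $\kappa$ is uniform on $\mathcal C_J$, the transcript has density $\operatorname{avg}_{\mathcal C_J}W$ relative to the law of $\Pi$. By Lemma A.4, the total variation distance between the two laws is

$$
\mathbb E_\Pi\Big(1-\operatorname*{avg}_{\mathcal C_J}W\Big)_+\le\mathbb E_\Pi\operatorname*{avg}_{\rm cube}(W-\Gamma)_++0.01\le\Pr[W>\Gamma]+0.01\le0.02 .
$$

**Step 3: replace the lists $S_J$ by $S_0$.** Now $\kappa$ is independent of $J$, so we may fix it. Start with all lists distributed as $S_0$. Choose one worker and add $J$ to its lists, one at a time.

Consider the $l$th addition, and condition on the first $l-1$ lists. Then $J$ is uniform on their intersection $\mathcal I$, which is the set of all indices when $l=1$. Let $\pi_S$ be the transcript density when the $l$th list is $S$. It does not depend on $J$.

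Put $\pi'_S=\min(\pi_S,e^\epsilon\pi_\varnothing)$. Privacy gives $\int(\pi_S-\pi_S')\le\delta$. The functions $(\mathbf 1\{J\in S_0\}-\sigma)/\sqrt{\sigma(1-\sigma)}$ are orthonormal. So Bessel's inequality gives, at each transcript,

$$
\sum_J\big(\mathbb E\pi'_{S_J}-\mathbb E\pi'_{S_0}\big)^2=\sum_J\Big(\mathbb E\Big[\pi'_{S_0}\,\frac{\mathbf 1\{J\in S_0\}-\sigma}{\sigma}\Big]\Big)^2\le\frac{9\pi_\varnothing^2}{\sigma}.
$$

On average over $J\in\mathcal I$, the $l$th addition therefore changes the transcript law by at most $3/\sqrt{\sigma|\mathcal I|}+\delta$ in total variation. The size $|\mathcal I|$ is distributed as $1+\mathrm{Bin}(K-1,\sigma^{l-1})$, so $\mathbb E|\mathcal I|^{-1}\le1/(K\sigma^{l-1})$.

Sum over $l$, use $h^2\le\mathrm{TV}$, and apply Fact A.5. Adding $J$ to all lists of all workers changes the transcript law, on average over $J$, by at most

$$
CNM\big((K\sigma^M)^{-1/2}+\delta\big)\le C(C_1^{-1/2}+c)
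$$

in squared Hellinger distance. Here $C$ is absolute. For large $C_1$ and small $c$, the average total variation distance is at most $0.01$.

**Conclusion.** After the three steps, the transcript is independent of $J$. In the original experiment, every guess of $b_J$ therefore fails with probability at least $0.46$.

Guess the sign of $\|y^+\|-\|y^-\|$ in the root block of $\hat x$, breaking ties arbitrarily. By Lemma A.3, a wrong guess puts $\hat x$ at distance at least $\mu\varrho/\sqrt2$ from the minimizer. Its excess is then at least $\mu^2\varrho^2/8$. The average excess risk is thus at least $0.46\,\mu^2\varrho^2/8>\alpha$. So some admissible $P_{J,\kappa}$ has excess risk greater than $\alpha$. $\square$

## B Proof of Theorem 4.4

Let $y_j^t(u)$ be the $t$th iterate of exact projected gradient descent on $F_j(u,\cdot)$ over $B$, started at $0$ with step $L^{-3}$. Each step is a contraction with factor $\sqrt{1-L^{-4}}$, and $y_j^\infty=r_j$.

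For times $\mathbf t=(t_1,\dots,t_k)$, possibly infinite, let $X_j^{\mathbf t}(x_{\le j})$ be the full vector obtained by setting $x_i=y_i^{t_i}(x_{<i})$ for $i=j+1,\dots,k$.

**Lemma B.1.** *Let $P,P'$ be admissible, and put $Z=\sup_x\|\Psi_P(x)-\Psi_{P'}(x)\|$. Mark the objects of $P'$ by a tilde. Uniformly in the times,*

$$
\|y_j^t(u)-\tilde y_j^t(u')\|\le C(Z+\|u-u'\|)^{1/(2q_j)}\qquad(1\le j\le k),\tag{7}
$$

$$
\|X_j^{\mathbf t}(u)-\tilde X_j^{\mathbf t}(u')\|\le C(Z+\|u-u'\|)^{1/q_j}\qquad(1\le j<k).\tag{8}
$$

*Proof.* By contraction, (7) follows from the same bound on the difference of the two gradients over $B$. For $j=k$ that bound holds by Assumption 4.1. This also gives (8) for $j=k-1$.

Suppose that (8) holds for $j$. Take all times infinite. Then $F_j(u,\cdot)$ and $\tilde F_j(u',\cdot)$ differ on $2B$ by at most $\omega=C(Z+\|u-u'\|)^{1/q_j}$. A finite difference with step $s\le1$ shows that their gradients differ on $B$ by at most $2\omega/s+Ls$. Since $\omega\le C$, the choice $s=\min(1,\sqrt\omega)$ proves (7) for $j$. Composing (7) and (8) gives (8) for $j-1$, because $q_{j-1}=2q_j^2$. $\square$

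**Privacy.** Each worker speaks at most once. At scale $\rho$ it averages vectors of norm at most $C\rho$, so its sensitivity is $O(\rho/M)$. Its message is private by the Gaussian mechanism [7], and the rest of the transcript is post-processing.

**A good event.** Below, $\lesssim$ hides constants and powers of $\log(2d/(\bar\alpha\epsilon\delta))$. Assume first that the supply of workers is unlimited. The algorithm makes $\lesssim d^{k-1}$ queries. With probability at least $1-\bar\alpha$, the following two statements hold throughout the run.

(a) *Every query has error $\lesssim\eta_k$.* Each measurement uses fresh records. By Hoeffding's inequality for bounded vectors and the Gaussian tail bound, its error is

$$
\lesssim\frac\rho{\sqrt{n_\rho M}}+\frac{\rho\sqrt d}{M\epsilon\sqrt{n_\rho}}\lesssim\eta_k ,
$$

where we used $M\le d$. A query sums $\lesssim1$ measurements. Moving to the finest anchor costs a further $C\eta_k$.

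(b) *With exact values, step 2 of Descend would have error $\lesssim\eta_j$.* For $F=F_j(u,\cdot)$, the function

$$
\theta\mapsto\frac{F(y+\eta_j\theta)-F(y-\eta_j\theta)}{2\eta_j}-\langle\nabla F(y),\theta\rangle
$$

is odd and $L\eta_j$-Lipschitz on $B$. By concentration on the sphere, its absolute value at each $\theta_i$ is $\lesssim\eta_j/\sqrt d$. Summing squares proves the claim.

**Accuracy.** For $0\le j<k$ we have

$$
\|x_i-y_i^{t_i}(x_{<i})\|\lesssim\eta_i\ \text{ for all }i>j\quad\Longrightarrow\quad\|x-X_j^{\mathbf t}(x_{\le j})\|\lesssim\Delta_j .\tag{9}
$$

Indeed, compare $X_i^{\mathbf t}(x_{\le i})$ with $X_{i-1}^{\mathbf t}(x_{<i})$. For $i<k$ they differ by $\lesssim\eta_i^{1/q_i}=\Delta_{i-1}$, by (8) with $Z=0$. For $i=k$ they differ by $\lesssim\eta_k=\Delta_{k-1}$. Now sum over $i>j$.

We claim that the $t$th iterate of every call $\mathrm{Descend}(j,u)$ is within $\lesssim\eta_j$ of $y_j^t(u)$. For $j=k$ this follows from (a) and contraction.

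Suppose it holds at all levels $i>j$. By the choice of $T$, their outputs are within $\lesssim\eta_i$ of the true responses. Then (9), with infinite times, and (a) show that $\mathrm{Value}_j$ has error $\lesssim\Delta_j$. With (b), the gradient error at level $j$ is $\lesssim\eta_j+\sqrt d\,\Delta_j/\eta_j=2\eta_j$. Contraction proves the claim.

In particular, $\|\hat x-r_1\|^2\lesssim\eta_1^2=\bar\alpha$. The gradient of $F_1$ vanishes at $r_1$, so the excess is $\lesssim\bar\alpha$ on the good event. Off that event it is at most $2L$.

**Number of workers.** A call to Descend passes at most $2dT+1$ values of its variable to the levels below. So the queries have $\lesssim d^j$ distinct prefixes $x_{\le j}$. Each query satisfies the hypothesis of (9) for some $\mathbf t\in\{0,\dots,T\}^k$. Hence, for each $0\le j<k$, the queries lie in $\lesssim d^j$ balls of radius $R\Delta_j$, where $R\lesssim1$.

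Let $m_\rho$ be the number of anchors of scale $\rho$. These anchors are more than $\rho$ apart. Take the least $j$ with $\rho>2R\Delta_j$, so that $m_\rho\lesssim d^j$.

- If $j=0$, then $m_\rho\rho^2\lesssim1$.
- If $j\ge1$, then (3) gives $m_\rho\rho^2\lesssim d^j\Delta_{j-1}^2\le d\Delta_0^2$.
- If no such $j$ exists, then $m_\rho\rho^2\lesssim d^{k-1}\Delta_{k-1}^2\le\Delta_0^2$.

By (3), the number of workers used on the good event is therefore

$$
\sum_\rho m_\rho n_\rho\lesssim d^{k-1}+\frac{d\,(1+d\Delta_0^2)}{M^2\epsilon^2\eta_k^2}=d^{k-1}+\frac{d^{E_k}(1+d\bar\alpha^{1/p})}{M^2\epsilon^2\bar\alpha^{2p}} .
$$

The last term dominates, since $M^2\le d$ and $E_k\ge k$. With this many workers, the supply does not run out on the good event. Taking $\bar\alpha$ equal to $\alpha$ divided by a sufficiently large polylogarithmic factor proves the theorem. $\square$

## C Proof of Theorem 4.5

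Let $\hat\Psi$ be the average of $\Psi(\cdot\,;\xi)$ over $n$ records, and put $Z=\|\hat\Psi-\Psi_P\|_\infty$. Hoeffding's inequality for vectors, applied on a $1/n$-net of $(2B)^k$, gives $\mathbb EZ\le C\sqrt{d\log(2n)/n}$.

Let $\mathcal G$ be a $\sqrt{\bar\alpha}$-net of $B$ with at most $(3/\sqrt{\bar\alpha})^d$ points. Write $r_1(P')$ for the solution of (1) under $P'$. For $x\in\mathcal G$, define

$$
s(x)=\min\Big\{1,\ \inf\big\{\|\Psi_{P'}-\hat\Psi\|_\infty:\ P'\text{ admissible},\ \|r_1(P')-x\|\le\sqrt{\bar\alpha}\big\}\Big\}.
$$

Changing one record changes $s$ by at most $C/n$. Taking $P'=P$ shows that $\min s\le Z$. The exponential mechanism [7] is $(\epsilon,0)$-private and returns $\hat x\in\mathcal G$ with

$$
\mathbb E\,s(\hat x)\le\mathbb EZ+\frac{Cd\log(3/\bar\alpha)}{\epsilon n}.
$$

By (7) with $j=1$ and $t=\infty$,

$$
\|\hat x-r_1(P)\|^2\le2\bar\alpha+C\,(Z+s(\hat x))^{1/p}.
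$$

This also holds trivially when $s(\hat x)=1$. The excess is at most $L/2$ times the left side. Take $\bar\alpha$ to be a small constant multiple of $\alpha$. By Jensen's inequality, it then suffices that $\mathbb E(Z+s(\hat x))$ be at most a small constant multiple of $\alpha^p$. This holds for the stated number of records. $\square$

## D Limitations

For $\alpha>d^{-p}$, our bounds differ by a factor of up to $d$. They are not matched in $M$ beyond polylogarithmic values. The results concern population risk and losses with Lipschitz gradients, and higher smoothness may lower the exponents. The lower bound does not cover secure aggregation or shuffling. The algorithm of Theorem 4.5 is not computationally efficient.
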